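# Primal-Dual Certificates Under Averaging: Exact Rates for Every Smooth Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The duality gap of Dünner, Forte, Takáč and Jaggi (2016) certifies a model without reference to the run that produced it. We ask whether this certificate survives when iterates are averaged. For every smooth convex loss, we determine the worst-case gap of averaged coordinate descent up to constant factors. The rate is $1/T$ if and only if the loss is quasi-self-concordant. It is $\sqrt{\log T}/T$ for the probit loss and $1/\sqrt T$ for the squared hinge and Huber losses, so the published $O(1/T)$ guarantee fails for general smooth losses. For the last iterate, we improve the known $O(T^{-1/2})$ bound to $O(T^{-3/4})$ and show that this exponent is optimal.

## 1 Introduction

A trained model is easier to trust when it comes with a bound on its optimization error. Dünner et al. (2016) provide one for problems of the form
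$$\min_{\alpha\in\mathbb R^n}\ f(A\alpha)+g(\alpha)$$
with smooth $f$. They pair $\alpha$ with the dual vector $\nabla f(A\alpha)$, and their Lipschitzing trick keeps the resulting gap $G(\alpha)$ finite. Anyone who holds the model and the data can recompute it.

For coordinate descent without strong convexity, they state a gap of $O(1/T)$ for an average of the iterates, against $O(T^{-1/2})$ for the last iterate. They conclude that averaging is important. However, $G$ need not be convex when $f$ is not quadratic. This raises a question: *for which losses does an average of well-certified points remain well certified, and how much is lost otherwise?*

The difficulty is geometric. A convex valley of slope $1/T$ can bend sideways by $1/\sqrt T$. The iterates follow its floor, but their average lies on its wall, where the gradient is much larger.

**Contributions.**

- We introduce a modulus $\omega_\ell$ of the loss $\ell$ that bounds the effect of averaging on the certificates of any algorithm.
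- We prove that the worst-case gap of averaged coordinate descent is $\Theta(1/T+\omega_\ell(1/T))$ for every loss. This characterizes quasi-self-concordance by a convergence rate.
- We give an $L_1$-regularized classification problem with three data points that contradicts Theorem 9 and Corollary 10 of Dünner et al. (2016), and we explain which part of their guarantee remains valid.
- We show that the worst-case gap of the last iterate, over all smooth $f$, is $\Theta(T^{-3/4})$. On this class, averaging therefore makes the rate worse.

| Loss | Output | Worst-case gap |
|---|---|---|
| Least squares, logistic | average | $1/T$ |
| Probit | average | $\sqrt{\log T}/T$ |
| $p$-th power, $p>2$ | average | $T^{-(1-1/p)}$ |
| Squared hinge, Huber | average | $T^{-1/2}$ |
| Squared hinge, Huber | last iterate | $T^{-3/4}$ |

*Table 1. Matching upper and lower bounds for coordinate descent in any fixed dimension $n\ge4$.*

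## 2 Related Work

**Certificates for coordinate methods.** Shalev-Shwartz and Zhang (2013) proved an $O(1/T)$ gap for averaged and randomly selected iterates of SDCA. There $f$ is quadratic, so averaging commutes with the primal-dual map. Dünner et al. (2016) extended the analysis to smooth $f$, and we use their per-step inequality. Certificates assembled from the history of a run (Nemirovski et al., 2010; Burns and Liang, 2026) are not subject to our lower bounds.

**Averaging and self-concordance.** Quasi-self-concordance is due to Bach (2010). Bach (2014, Proposition 7) used it to control the gradient at the averaged iterate of SGD, by bounding deviations of gradients by deviations of function values. The sufficiency half of our characterization adapts that idea. The necessity half and the rates for other losses are, to our knowledge, new.

Luner and Grimmer (2024) showed that averaging strictly worsens the worst-case guarantees of gradient descent. Their examples are affine along the trajectory, and for tail averages they lose a constant factor. For saddle-point problems the comparison goes the other way (Golowich et al., 2020).

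**Last iterates.** Optimal or nearly optimal rates were recently obtained for randomized Kaczmarz (Dereziński and Dong, 2026) and for SGD under interpolation (Schliserman and Koren, 2026). These results do not cover exact coordinate minimization of a non-quadratic function. For that method, the best gap bound we know is the $O(T^{-1/2})$ of Dünner et al. (2016, Theorem 4).

## 3 Setup and Primal-Dual Structure

Let $f$ be convex and smooth, and let $g$ be closed and convex with bounded domain. Write $F(\alpha)=f(A\alpha)$. The two mutually dual objectives are
$$\mathcal D(\alpha)=F(\alpha)+g(\alpha),\qquad \mathcal P(w)=f^*(w)+g^*(-A^\top w).$$

**Duality gap.** With $w(\alpha)=\nabla f(A\alpha)$, the gap is
$$G(\alpha)=\mathcal P(w(\alpha))+\mathcal D(\alpha)=\sup_{\alpha'}\big\{\langle\nabla F(\alpha),\alpha-\alpha'\rangle+g(\alpha)-g(\alpha')\big\}.\tag{1}$$
It satisfies $G(\alpha)\ge\mathcal D(\alpha)-\mathcal D^\star$, where $\mathcal D^\star=\min\mathcal D$.

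**Losses.** A *loss* is a convex, non-affine function $\ell:\mathbb R\to\mathbb R$ with $1$-Lipschitz derivative. With offsets $b_j$, it defines
$$f(z)=\frac1d\sum_{j=1}^d\ell(z_j+b_j).\tag{2}$$
We call $\ell$ *quasi-self-concordant* with constant $M$ if $M\ell+\ell'$ and $M\ell-\ell'$ are both convex. For $\ell\in C^3$, this means $|\ell'''|\le M\ell''$.

**Problem classes.** A problem is *normalized* if:

- $g=\sum_i g_i(\alpha_i)$, with $0\in\operatorname{dom}g_i\subseteq[-1,1]$;
- $f$ is $1$-smooth in a norm in which the columns of $A$ have length at most $1$;
- $\mathcal D(0)-\mathcal D^\star\le4n$.

The first two conditions are the setting of Dünner et al. (2016, Theorem 9), rescaled so that their constants $L,R,\beta$ equal $1$. The third removes their logarithmic burn-in. We write $\mathcal C_n(\ell)$ for the normalized problems with $f$ as in (2), $|A_{ji}|\le1$, and any $d$.

## 4 Averaging the Iterates of Any Algorithm

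Write $\Delta_h^2\chi(z)=\chi(z+h)-2\chi(z)+\chi(z-h)$.

**Definition 1.** The *averaging modulus* of a loss $\ell$ is
$$\omega_\ell(\epsilon)=\sup_{z\in\mathbb R,\ 0<h\le1/4}\ \frac{|\Delta_h^2\ell'(z)|}{\max\{1,\ \Delta_h^2\ell(z)/\epsilon\}},\qquad \epsilon>0 .$$

It measures how far the derivative can bend at a cost of $\epsilon$ in function value. Note that $\omega_\ell(\epsilon)/\epsilon$ is nonincreasing.

**Theorem 1.** *Let $f$ be as in (2). Let $\varrho>0$ satisfy $|A_{j:}(\alpha-\alpha')|\le\varrho$ for all $j$ and all $\alpha,\alpha'\in\operatorname{dom}g$. If $\bar\alpha=\sum_k\pi_k\alpha_k$ is a convex combination of points of $\operatorname{dom}g$ with $\sum_k\pi_kG(\alpha_k)\le\epsilon$, then*
$$G(\bar\alpha)\le\epsilon+\varrho\,(1+\lceil2\varrho\rceil^2)\,\omega_\ell(\epsilon).$$
*If $\ell$ is quasi-self-concordant with constant $M$, then $G(\bar\alpha)\le(1+M\varrho)\epsilon$.*

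The theorem does not require $g$ to be separable, so it covers every norm regularizer after Lipschitzing.

## 5 Coordinate Descent Algorithms

**The algorithm.** Start at $\alpha^{(0)}=0$. In each iteration, draw a coordinate independently and uniformly, and minimize $\mathcal D$ exactly along it. Ties are broken by a fixed rule that leaves an optimal coordinate unchanged.

Fix $T/10\le T_0\le9T/10$ and put $m=T-T_0$. We write $\operatorname{avg}$ for the mean over the window $T_0\le t<T$, and set $\bar\alpha=\operatorname{avg}\alpha^{(t)}$.

**Lemma 2** (after Dünner et al., 2016). *For a normalized problem, let $\epsilon_t=\mathbb E\,\mathcal D(\alpha^{(t)})-\mathcal D^\star$. Then*
$$\epsilon_t-\epsilon_{t+1}\ge\tfrac sn\,\mathbb E\,G(\alpha^{(t)})-2s^2\qquad\text{for all }s\in[0,1].\tag{3}$$
*Consequently $\epsilon_t\le8n^2/(2n+t)$, and $\mathbb E\operatorname{avg}G(\alpha^{(t)})\le100n^2/T$ for $T\ge10n$.*

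Inequality (3) is the per-step bound in their proof of Theorem 9. The first consequence follows by induction with $s=2n/(2n+t)$. The second follows by summing (3) over the window with $s=n/m$.

### 5.1 The Averaged Iterate

**Theorem 3.** *For every loss $\ell$ and every $n\ge4$, there are $c,C>0$ such that, for all large $T$,*
$$c\Big(\frac1T+\omega_\ell\Big(\frac1T\Big)\Big)\le\sup_{\mathcal C_n(\ell)}\mathbb E\,G(\bar\alpha)\le C\Big(\frac1T+\omega_\ell\Big(\frac1T\Big)\Big).$$

**Corollary 4.** *The supremum in Theorem 3 is $O(1/T)$ if and only if $\ell$ is quasi-self-concordant. It is always $O(T^{-1/2})$, and its exact order is:*

1. *$T^{-1/2}$ for the squared hinge loss $\frac12(1-z)_+^2$ and for the Huber loss;*
2. *$T^{-(1-1/p)}$ for the power loss with $\ell''(z)=\min\{|z|^{p-2},1\}$, where $p>2$;*
3. *$\sqrt{\log T}/T$ for the probit loss $-\log\Phi(z)$.*

Thus every exponent in $[1/2,1]$ occurs.

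### 5.2 Application to $L_1$-Regularized Classification

The effect already appears in a very small standard problem, with the Lipschitzing radius recommended by Dünner et al.

**Proposition 5.** *Let*
$$f(z)=\tfrac12\sum_{j=1}^3(1-z_j)_+^2,\qquad A=\begin{pmatrix}1&\theta-1\\-1&\theta+1\\1&4\theta-1\end{pmatrix},\qquad\lambda=\theta/4,$$
*and let $g_i=\lambda|\cdot|$ on $[-B,B]$, where $B=f(0)/\lambda$. For all large $T$, there is $\theta=\Theta(T^{-1/2})$ such that, with probability at least $1/3$,*
$$G(\alpha^{(t)})=O(1)\ \text{ for all }t\ge1,\qquad\text{but}\qquad G(\bar\alpha)=\Omega(\sqrt T).$$

**Remark 1.** On this problem, Theorem 9 and Corollary 10 of Dünner et al. (2016) assert $\mathbb E\,G(\bar\alpha)=O(B^2/T)=O(1)$. Their argument actually bounds $\mathcal P(\bar w)+\mathcal D(\bar\alpha)$, where $\bar w=\operatorname{avg}w(\alpha^{(t)})$. That bound is correct, but $\bar w\ne w(\bar\alpha)$ in general. To keep the rate $1/T$, one can store $\bar w$ with the model or return a random iterate from the window. For logistic regression, Theorem 1 restores the rate for $G(\bar\alpha)$ itself, with a larger constant.

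### 5.3 The Last Iterate

**Theorem 6.** *There is an absolute constant $C$ such that every normalized problem with $n\ge2$ satisfies*
$$\mathbb E\,G(\alpha^{(T)})\le C\,n^{9/4}\,T^{-3/4}\qquad\text{for all }T\ge n^2 .$$
*Conversely, let $n\ge3$ and let $\ell$ be the squared hinge or Huber loss. There is $c_n>0$ such that, for all large $T$, some problem in $\mathcal C_n(\ell)$ with $d=3$ has $\mathbb E\,G(\alpha^{(T)})\ge c_nT^{-3/4}$.*

## 6 Conclusions

Averaging preserves the $1/T$ rate of the certificate $G$ exactly for quasi-self-concordant losses. Over all smooth losses, the averaged and last iterates have exponents $1/2$ and $3/4$.

These are worst-case statements. The hard problems depend on $T$, and we have not optimized the dependence on $n$. We also do not determine the last-iterate rate separately for each loss.

## References

- Bach, F. Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4, 2010.
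- Bach, F. Adaptivity of averaged stochastic gradient descent to local strong convexity for logistic regression. *JMLR* 15, 2014.
- Burns, M. X. and Liang, J. Accuracy certificates for convex optimization at accelerated rates via primal-dual averaging. arXiv:2604.18321, 2026.
- Cominetti, R., Soto, J. A. and Vaisman, J. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.* 199, 2014.
- Dereziński, M. and Dong, X. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.
- Dünner, C., Forte, S., Takáč, M. and Jaggi, M. Primal-dual rates and certificates. *ICML*, 2016. arXiv:1602.05205.
- Golowich, N., Pattathil, S., Daskalakis, C. and Ozdaglar, A. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. *COLT*, 2020.
- Luner, A. and Grimmer, B. On averaging and extrapolation for gradient descent. arXiv:2402.12493, 2024.
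- Nemirovski, A., Onn, S. and Rothblum, U. G. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* 35, 2010.
- Ng, C. T. and Nikodem, K. On approximately convex functions. *Proc. Amer. Math. Soc.* 118, 1993.
- Rockafellar, R. T. *Convex Analysis.* Princeton University Press, 1970.
- Schliserman, M. and Koren, T. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.
- Shalev-Shwartz, S. and Zhang, T. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR* 14, 2013.

# Appendix

Auxiliary notation is local to each section. In the lower bounds, $T$ is always sufficiently large.

## A Proof of Theorem 1

We use a classical fact about approximately convex functions (cf. Ng and Nikodem, 1993).

**Lemma 7.** *Let $\chi$ be continuous on a compact interval $I$, and let $\zeta\ge0$. Suppose that $\Delta_h^2\chi(z)\ge-\zeta$ whenever $[z-h,z+h]\subseteq I$. Then $\chi$ exceeds its chord over $I$ by at most $\zeta$. Moreover, $\chi(\mathbb EZ)\le\mathbb E\chi(Z)+\zeta$ for every finitely supported $Z$ with values in $I$.*

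*Proof.* Subtract the chord, and suppose that the result has a maximum $s>0$ at $z$. Let $h$ be the distance from $z$ to the nearer endpoint. Then $-\zeta\le\Delta_h^2\chi(z)\le0-2s+s$, so $s\le\zeta$.

Applying this to subintervals proves the second claim for laws with at most two atoms. Every finitely supported law is a mixture of such laws with the same mean. ∎

*Proof of Theorem 1.* Put $\omega=\omega_\ell(\epsilon)$, $M=\omega/\epsilon$ and $\chi=M\ell\pm\ell'$. Definition 1 gives $\Delta_h^2\chi\ge-\omega$ for $h\le1/4$. With $k=\lceil2\varrho\rceil$,
$$\Delta_{kh}^2\chi(z)=\sum_{|i|<k}(k-|i|)\,\Delta_h^2\chi(z+ih)\ge-k^2\omega .$$
Hence Lemma 7 applies on every interval of length $\varrho$, with $\zeta=k^2\omega$. For $Z$ supported in such an interval, the two signs give
$$|\mathbb E\ell'(Z)-\ell'(\mathbb EZ)|\le M\big(\mathbb E\ell(Z)-\ell(\mathbb EZ)\big)+\zeta.\tag{4}$$
If $\ell$ is quasi-self-concordant, then (4) also holds with its constant $M$ and with $\zeta=0$.

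Let $\alpha$ equal $\alpha_k$ with probability $\pi_k$, and put $\bar p=\mathbb E\nabla F(\alpha)$. Convexity of $g$ gives
$$\mathbb EF(\alpha)-F(\bar\alpha)\le\mathbb E\mathcal D(\alpha)-\mathcal D^\star\le\epsilon.$$
Apply (4) to each row of $A$ and average over the rows. For every $\alpha'\in\operatorname{dom}g$, this yields
$$\langle\nabla F(\bar\alpha)-\bar p,\ \bar\alpha-\alpha'\rangle\le\varrho(M\epsilon+\zeta).$$
Convexity of $F$ gives $\mathbb E\langle\nabla F(\alpha),\alpha-\bar\alpha\rangle\ge0$. Therefore
$$\langle\bar p,\bar\alpha-\alpha'\rangle+g(\bar\alpha)-g(\alpha')\le\mathbb E\big[\langle\nabla F(\alpha),\alpha-\alpha'\rangle+g(\alpha)-g(\alpha')\big]\le\epsilon .$$
Add the last two displays and take the supremum over $\alpha'$. ∎

## B Proof of Theorem 3

For the upper bound, apply Theorem 1 to each run, with $\varrho=2n$ and $\epsilon=1/T+\operatorname{avg}G(\alpha^{(t)})$. Then use $\omega_\ell(\epsilon)\le T\epsilon\,\omega_\ell(1/T)$ and Lemma 2.

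For the lower bound, we build a problem in which two coordinates act as a clock. The clock flips a switch, which moves one argument of $\ell$ across an interval where $\ell'$ is far from affine. A fourth coordinate detects the resulting error at the average. Assume for now that $\omega_\ell(1/T)>0$.

### B.1 Choice of the interval

For $I=[u_0,u_1]$, let $V(I)=\ell'(u_1)-\ell'(u_0)$. Let $\psi_I$ be $\ell'$ minus the affine function that agrees with it at $u_0$ and $u_1$. This function is $1$-Lipschitz on $\mathbb R$.

**Lemma 8.** *There are an interval $I$ with $|I|\le1/2$ and a number $\Psi>0$ such that*
$$\max_I|\psi_I|\le\Psi,\qquad\frac1{|I|}\int_I|\psi_I|\ge\frac\Psi8,\qquad\frac{\Psi}{\max\{1,T|I|V(I)\}}\ge\frac{\omega_\ell(1/T)}{128}.$$

*Proof.* Choose $(z,h)$ attaining at least half of the supremum that defines $\omega_\ell(1/T)$. Put
$$J=\Delta_h^2\ell(z)=\int_0^h\big(\ell'(z+s)-\ell'(z-s)\big)\,ds.$$
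Let $V_0\ge|\Delta_h^2\ell'(z)|$ be the larger of the increments of $\ell'$ over $[z-h,z]$ and $[z,z+h]$. By symmetry, assume it is the second.

If $hV_0\le8J$, take $I_0=[z-h,z+h]$. Otherwise put $r=4J/V_0<h/2$ and take $I_0=[z+h-2r,z+h]$. In that case the integral shows that $\ell'(z+h-r)-\ell'(z)\le V_0/4$, so $\Delta_r^2\ell'(z+h-r)\ge V_0/2$. In both cases $|I_0|V(I_0)\le32J$.

Let $\Psi$ be the largest absolute second difference of $\ell'$ with all three nodes in $I_0$. Then $\Psi\ge|\Delta_h^2\ell'(z)|/2$. Every subinterval of $I_0$ therefore satisfies the third claim. By Lemma 7, it also satisfies the first.

Suppose that $\Psi$ is attained on an interval $I_1$, with halves $I_-$ and $I_+$. Let $e(I)$ denote the mean of $\psi_I$ over $I$. The integrals of $\ell'$ cancel in the following combination, leaving
$$\big|e(I_1)-\tfrac12e(I_-)-\tfrac12e(I_+)\big|=\Psi/4 .$$
So one of these three intervals has $|e(I)|\ge\Psi/8$. ∎

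Fix this interval $I=[u_0,u_1]$, and write $V=V(I)$ and $\psi=\psi_I$. Note that $0<V\le|I|$.

### B.2 The problem

Let $q(v)$ be $\mathbb E\,\ell(v+\xi)$ minus its tangent at $0$, where $\xi$ is standard normal. Since $0\le\ell''\le1$ almost everywhere and $\ell$ is not affine, we have $0<q''\le1$ and $|q'''|\le1$. Put $\mu=\min_{[-1,1]}q''$ and
$$\delta=\frac\mu{16T},\qquad\theta=\frac{\sqrt\delta}2,\qquad\rho=\frac\mu{10^6n},\qquad\eta=\min\Big\{\mu,\ \frac{\mu\theta^2\rho^2}{8|I|V}\Big\}.$$
By Lemma 8, $\eta\Psi\ge c_0\,\omega_\ell(1/T)$, where $c_0>0$ depends only on $\ell$ and $n$.

Define $y_1<0$ by $q'(y_1)=-\eta V$, and put $\gamma=|I|-y_1$. Then
$$|y_1|\le\eta V/\mu\le V,\qquad\gamma\le2|I|\le1,\qquad y_1^2\le\eta V|I|/\mu\le1/T .$$
On the box $a,b\in[-\frac12,\frac12]$, $x\in[0,1]$, $y\in[-1,1]$, take $\mathcal D=H/4$, where
$$H=q(a-b)-\delta b+q\big(\theta(\rho x-b)\big)+q(y)+\eta\big[\ell(u)-\ell'(u_0)u\big],\qquad u=u_0+\gamma x+y.$$
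Any further coordinates have domain $\{0\}$. We will start at points with $x=y=0$, where the suboptimality is below $1$. Translating such a point to the origin keeps the box inside $[-1,1]^n$.

It suffices to prove the lower bound for this problem. Up to an affine function, which we put into $g$, the function $H/4$ is the expectation of $\ell$ at a random affine form whose linear coefficients lie in $[-1,1]$. Replace this expectation by a sample mean over $d$ rows. Almost surely, values and gradients converge uniformly on the box as $d\to\infty$ (Rockafellar, 1970, Theorems 10.8 and 25.7).

Since $H$ is strictly convex in each coordinate, the iterates and their gaps converge for each of the $n^T$ index sequences. The approximating problems eventually lie in $\mathcal C_n(\ell)$. In particular, Lemma 2 also holds for the limit.

### B.3 The dynamics

**The detector $y$.** The derivative
$$Q:=\partial_yH=q'(y)+\eta\big(\ell'(u)-\ell'(u_0)\big)$$
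is increasing in $y$ and nondecreasing in $x$. It vanishes at $(x,y)=(0,0)$, where $u=u_0$, and at $(1,y_1)$, where $u=u_1$. Hence $y$ stays in $[y_1,0]$. For all such $y$ and all $x\in[0,1]$,
$$\operatorname{dist}(u,I)\le V,\qquad|\ell'(u)-\ell'(u_0)|\le2V,\qquad\operatorname{dist}(u,I)\le|Q|/\mu.\tag{5}$$
To check the last bound, note that $u>u_1$ implies $Q\ge q'(y)-q'(y_1)\ge\mu(y-y_1)\ge\mu(u-u_1)$. Likewise, $u<u_0$ implies $Q\le\mu y\le\mu(u-u_0)$.

**The switch $x$.** By (5), the last term of $H$ contributes at most $4\eta|I|V\le\mu\theta^2\rho^2/2$ to $|\partial_xH|$. The other contribution is $\theta\rho\,q'(\theta(\rho x-b))$. An update of $x$ therefore gives $x=0$ if $b\le-\rho$, and $x=1$ if $b\ge2\rho$.

**The clock $(a,b)$.** An update of $a$ sets $a=b$. The third term of $H$ contributes at most $\theta^2=\delta/4$ to $|\partial_bH|$. So, while $a\le1/4$, an update of $b$ gives
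$$\delta/2\le b-a\le1/(8T).\tag{6}$$

Start from $p_0=(-\frac14,-\frac14,0,0)$, and update $b$ and $a$ alternately to obtain $p_1,p_2,\dots$. Let $p_K$ be the last point before $b$ exceeds $-\rho$. By (6), $K\ge T$, and $a=b\ge-2\rho$ at $p_K$. At each of these points exactly one coordinate is not optimal. The algorithm thus advances along the sequence with probability $1/n$ per iteration.

Now start the algorithm at $p_{K-i}$, with $i$ uniform on $\{1,\dots,T\}$. A lower bound on average over $i$ implies the same bound for some fixed $i$. The arrival time $\tau$ at $p_K$ satisfies
$$\Pr(\tau=t)=\frac1T\sum_{i=1}^t\binom{t-1}{i-1}n^{-i}\Big(1-\frac1n\Big)^{t-i}=\frac1{nT},\qquad1\le t\le T.\tag{7}$$
The path after $\tau$ is independent of $\tau$.

During the $T$ iterations after $\tau$, we have $a\le b\le1/8$, and $a$ is nondecreasing. The first update of $a$ after an update of $b$ raises $a$ by at least $\delta/2$.

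Let $N=\lceil8\rho/\delta\rceil$. Let $S$ be the number of draws after $\tau$ needed to see the word $(ba)^Nxy$ as a subsequence. Then $u=u_0$ up to time $\tau$, and $u=u_1$ at all times from $\tau+S$ to $\tau+T$. Also $\mathbb ES=2n(N+1)\le T/2000$, so
$$\Pr(S\le m/100)\ge1/2 .$$

### B.4 The gap at the average

Fix a path after $\tau$ with $S\le m/100$. If $\tau=T-j$ with $S\le j\le m$, then the window average of $u$ is
$$\bar u_j=u_0+|I|\,\frac{j+\sigma}m,\qquad\text{where }\ \sigma=\sum_{s=0}^{S-1}\frac{u^{(\tau+s)}-u_1}{|I|}\in[-2S,S].$$
The number $\sigma$ does not depend on $j$. The cells $[\frac{j+\sigma}m,\frac{j+1+\sigma}m]$, of which there are at most $m$, cover $[0.02,0.98]$. Since $\psi$ is $1$-Lipschitz, Lemma 8 gives
$$\frac1m\sum_{j=S}^m|\psi(\bar u_j)|\ge\frac\Psi8-\frac{4\Psi}{100}-\frac1m.\tag{8}$$

Affine functions commute with averaging. Hence, on such a run,
$$Q(\bar\alpha)-\operatorname{avg}Q=\big[q'(\bar y)-\operatorname{avg}q'(y)\big]+\eta\big[\psi(\bar u_j)-\operatorname{avg}\psi(u)\big].$$
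The first bracket is at most $y_1^2\le1/T$ in absolute value, because $|q'''|\le1$. At most $S$ of the values $\psi(u)$ are nonzero, so (5) gives $|\operatorname{avg}\psi(u)|\le\Psi/100+\operatorname{avg}|Q|/\mu$. As $\eta\le\mu$, we obtain
$$|Q(\bar\alpha)|+2\operatorname{avg}|Q|+\frac1T\ge\eta\Big(|\psi(\bar u_j)|-\frac\Psi{100}\Big).$$
On all other runs the left side is nonnegative. Taking expectations and using (7), (8) and $m\ge T/10$,
$$\mathbb E|Q(\bar\alpha)|+2\,\mathbb E\operatorname{avg}|Q|\ge\frac{\eta\Psi}{300n}-\frac2T .$$

We have $|y|\le1/2$ at every iterate and at $\bar\alpha$. Moving $y$ by $\pm1/2$ in (1) therefore shows that $G\ge|Q|/8$ at these points. Lemma 2 then gives $\mathbb E\operatorname{avg}|Q|\le800n^2/T$. Hence, for some $c_1,C_1>0$ depending only on $\ell$ and $n$,
$$\mathbb E\,G(\bar\alpha)\ge c_1\,\omega_\ell(1/T)-C_1/T.\tag{9}$$

Finally, $\partial_aH+\partial_bH\le-\delta/2$ on the box. Increasing both $a$ and $b$ by $1/4$ in (1) gives
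$$G(\bar\alpha)\ge\delta/32=\mu/(512T).\tag{10}$$
A suitable convex combination of (9) and (10) proves the lower bound. If $\omega_\ell(1/T)=0$, omit the last term of $H$ and use (10) alone. ∎

## C Proof of Corollary 4

As $\epsilon\downarrow0$, the ratio $\omega_\ell(\epsilon)/\epsilon$ increases. It is bounded by $M$ exactly when $|\Delta_h^2\ell'|\le M\Delta_h^2\ell$ for all $h\le1/4$. By continuity, this is equivalent to convexity of $M\ell\pm\ell'$, which proves the characterization.

For any $(z,h)$, define $J$ and $V_0$ as in Lemma 8. Since $\ell'$ is monotone and $1$-Lipschitz, $J\ge V_0^2/2$. Thus $|\Delta_h^2\ell'(z)|\le\sqrt{2J}$, and $\omega_\ell(\epsilon)\le\sqrt{2\epsilon}$.

**Squared hinge and Huber.** For small $\epsilon$, the last bound is attained with $h=\sqrt{2\epsilon}$ and $z$ at a jump of $\ell''$.

**Power loss.** Let $r=|z|+h$. Then $|\Delta_h^2\ell'|=O(r^{p-1})$ and $|\Delta_h^2\ell'|=O(\Delta_h^2\ell/r)$. For $|z|\ge2h$, the second bound follows from $|s\,\ell'''(s)|\le(p-2)\ell''(s)$. For $|z|<2h$, it follows from $\Delta_h^2\ell=\Omega(h^p)$. The quotient in Definition 1 is therefore $O(\min\{r^{p-1},\epsilon/r\})=O(\epsilon^{1-1/p})$. The choice $z=h=\epsilon^{1/p}$ attains this order.

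**Probit.** Here $0<\ell''<1$. As $z\to-\infty$, we have $\ell''\to1$ and $\ell'''\to0$. As $z\to+\infty$, we have $\ell''\sim z\Phi'(z)$ and $\ell'''\sim-z^2\Phi'(z)$.

The two second differences are integrals of $\ell'''$ and $\ell''$ against the same nonnegative kernel. So $|\Delta_h^2\ell'|/\Delta_h^2\ell$ is $O(1+z_+)$ everywhere, and it is $\Theta(z)$ for large $z$. Let $z_\epsilon=\sqrt{\log(1/\epsilon)}$. For $z\ge2z_\epsilon$ we have $|\Delta_h^2\ell'|=O(\epsilon)$, which gives $\omega_\ell(\epsilon)=O(\epsilon z_\epsilon)$. At $z=z_\epsilon$ and $h=1/4$ we have $\Delta_h^2\ell\ge\epsilon$ for small $\epsilon$, which gives the matching lower bound. ∎

## D Proof of Proposition 5

Write $\alpha=(a,b)$, $v=a-b$, $x=\theta b$ and $r=(1-v-4x)_+$. Here $B=6/\theta$. On the convex region where $0\le a,b\le B$ and $|v|<1-x$, the objective equals
$$H=(1-x)^2+v^2+\tfrac12r^2+\lambda(a+b).$$
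Its partial derivatives are
$$\partial_aH=2v-r+\lambda,\qquad\partial_bH=-\partial_aH-\theta\sigma,\qquad\text{where }\sigma=2(\tfrac34-x)+4r .$$
For small $\theta$, its second derivative in $b$ lies in $[2,3]$.

Minimize $H$ alternately from the origin, beginning with $a$. Call the resulting points $p_0,p_1,\dots$, and let $x_k$ be the value of $x$ at $p_k$. After an update of $a$,
$$r=\tfrac23(1-4x+\lambda/2)_+,\qquad v=(r-\lambda)/2 .$$
For $x\in[0,\frac34]$, this gives $2(\frac34-x)\le\sigma\le6(\frac34-x)$. The next update of $b$ therefore has length $O(\theta)$, and it multiplies $\frac34-x$ by a factor in
$$[\,1-3\theta^2,\ 1-\tfrac23\theta^2\,].\tag{11}$$
By induction, every $p_k$ satisfies
$$0\le x<\tfrac34,\qquad v=\tfrac13(1-4x)_++O(\theta),\qquad\nabla H=O(\theta).\tag{12}$$

Each update lands in the region above, and in its interior relative to the line searched. So these are also the unique updates for $\mathcal D$. Moreover $(\lambda,\lambda)\in\partial g(p_k)$, so (1) and (12) give $G(p_k)=O(B\theta)=O(1)$.

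Let $K=\lfloor(T+T_0)/4\rfloor$. By (11) and continuity in $\theta$, there is $\theta=\Theta(T^{-1/2})$ with $x_K=1/4$.

With probability $1/2$, the first coordinate drawn is $a$. In that case $\alpha^{(t)}=p_{N_t}$, with $N_t\sim\operatorname{Bin}(t-1,\frac12)$. With conditional probability tending to $1$, we have $N_t\le K-m/10$ on the first quarter of the window and $N_t\ge K+m/10$ on the last quarter.

By (11), $1-4x$ then exceeds a positive constant on the first quarter and lies below a negative constant on the last. Consequently
$$\operatorname{avg}(1-4x)_+-(1-4\bar x)_+=\min\{\operatorname{avg}(1-4x)_+,\ \operatorname{avg}(4x-1)_+\}=\Omega(1).$$
By (12), $\bar v\ge\frac13(1-4\bar x)_++c$ for a constant $c>0$.

For fixed $x$, the function $2v-r$ vanishes at $v=\frac13(1-4x)_+$ and has slope at least $2$ in $v$. Hence $\partial_aF(\bar\alpha)\ge2c$. Taking $\alpha'=(-B,\bar b)$ in (1) gives $G(\bar\alpha)\ge2cB-\lambda B=\Omega(\sqrt T)$. ∎

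## E Proof of Theorem 6

### E.1 Upper bound

Drawing the same coordinate twice in a row has no further effect, so the number of effective updates is spread over a binomial range. Binomial smoothing of this kind is familiar from averaged fixed-point iterations (Cominetti et al., 2014).

Delete immediate repetitions from the index sequence, and let $\tilde\alpha_k$ be the iterate after $k$ retained indices. Then $\alpha^{(t)}=\tilde\alpha_{N_t}$, where $N_t-1\sim\operatorname{Bin}(t-1,1-\frac1n)$. The process $(N_t)$ is independent of $(\tilde\alpha_k)$.

The sequence $\phi_k=\mathbb E\,\mathcal D(\tilde\alpha_k)-\mathcal D^\star$ is nonincreasing, and $\phi_k\le\epsilon_k$ because $N_k\le k$. Therefore
$$\epsilon_T-\epsilon_{T+1}\le\sum_k\Pr(N_T=k)(\phi_k-\phi_{k+1})\le\epsilon_{\lceil T/4\rceil}\max_k\Pr(N_T=k)+\epsilon_0\Pr(N_T<T/4).$$
The largest binomial probability is $O(\sqrt{n/T})$. The last probability is $O(e^{-cT})$, for an absolute $c>0$, by Hoeffding's inequality. Lemma 2 now gives
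$$\epsilon_T-\epsilon_{T+1}=O(n^{5/2}T^{-3/2}).$$
Apply (3) with $s=n^{5/4}T^{-3/4}\le1$. ∎

### E.2 Lower bound

We use a narrow valley that opens into a wedge shortly before time $T$. The iterates then speed up, and a third coordinate lags behind them.

Put $\delta=1/(8T)$, $\kappa=\delta^{1/2}$, $\theta=\delta^{1/4}$ and $\rho=1+\kappa$. Let
$$H_0(a,b)=\tfrac12(a-\rho b)_+^2+\tfrac12(b-\rho a)_+^2-\delta(a+b).$$
If one coordinate equals $s$, the optimal value $\Gamma(s)$ of the other is the unique solution $a$ of
$$(a-\rho s)_+-\rho(s-\rho a)_+=\delta .$$
The map $\Gamma$ is continuous, and substitution shows that:

- $\Gamma(s)>s$ for all $s$;
- $\Gamma(s)<s+2\delta$ for $-\frac14\le s\le0$;
- $\Gamma(s)=\rho s+\delta$ for $s\ge0$.

Let $s_0=-1/4$ and $s_{k+1}=\Gamma(s_k)$. Let $K$ be the first index with $s_K\ge1/8$, and put $a_*=s_K$ and $b_*=s_{K-1}$. Then $K>T$, $b_*\ge0$, and $a_*=\rho b_*+\delta\le1/7$.

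On the box $a,b\in[-\frac12,\frac12]$, $y\in[0,1]$, take $\mathcal D=H/12$, where
$$H=H_0(a,b)+\tfrac12r_+^2+\delta y,\qquad r=\theta(a-a_*)-y .$$
Further coordinates have domain $\{0\}$.

For the squared hinge loss, $\frac12v_+^2=4\ell(1-v/2)$. So, after translating the starting point chosen below to the origin, the problem belongs to $\mathcal C_n(\ell)$ with $d=3$. The same holds for the Huber loss with threshold $1$, since it differs from the squared hinge by an affine function on $[-1,\infty)$.

**Arrival.** For $1\le k\le K$, let $p_k$ have $y=0$ and $(a,b)=(s_k,s_{k-1})$, with the two entries swapped if $K-k$ is odd. The term $\frac12r_+^2$ and its gradient vanish at these points. So the algorithm moves from $p_k$ to $p_{k+1}$ with probability $1/n$, and otherwise stays.

Start at $p_{K-j}$ with $j=\lfloor T/n\rfloor$, and let $\tau$ be the arrival time at $p_K$. The de Moivre–Laplace local limit theorem gives, uniformly for $T-\sqrt T\le t\le T$,
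$$\Pr(\tau=t)=\tfrac1n\Pr\big(\operatorname{Bin}(t-1,\tfrac1n)=j-1\big)=\Omega_n(T^{-1/2}).$$
Hence, with probability $\Omega_n(1)$, we have $T-\sqrt T\le\tau\le T-3$ and the last three coordinates drawn are $y,b,a$, in this order. We work on this event.

**After arrival.** Suppose that $a\ge a_*$ and $b\ge b_*$. The updates then behave as follows.

- An update of $b$ gives $\rho a+\delta$.
- An update of $a$ lands in $[a_*,\rho b+\delta]$, since $\partial_aH$ is negative to the left of this interval and positive to its right.
- An update of $y$ gives $(\theta(a-a_*)-\delta)_+$, after which $0\le r\le\delta$.

The inequalities $a\ge a_*$ and $b\ge b_*$ therefore persist. Also, $\max\{a,b\}+\kappa$ grows by a factor of at most $\rho$ per iteration. Since $\rho^{\sqrt T}\le e^{1/\sqrt8}<3/2$, all three coordinates stay below $1/4$ up to time $T$.

**The last three updates.** After the updates of $y$ and $b$, we have $0\le r\le\delta$ and $b\ge a+\kappa/8$. At any new value $a'\le a+\kappa/8$, the first term of $H_0$ vanishes, and so
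$$\partial_aH\le-\delta+\theta(\delta+\theta\kappa/8)=-\delta(\tfrac78-\theta)<0 .$$
The final update therefore raises $a$ by at least $\kappa/8$, and leaves $r\ge\theta\kappa/8=\delta^{3/4}/8$. Moving $y$ to $1$ in (1) gives
$$G(\alpha^{(T)})\ge\frac1{12}\cdot\frac34\Big(\frac{\delta^{3/4}}8-\delta\Big)=\Omega(T^{-3/4}).$$
Since $G\ge0$ on all other runs, the claim follows. ∎
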